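# Beyond Critical Points – Approximation Schemes for Tight Relaxations of Balanced Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Hein and Setzer proved that a balanced graph cut with a convex balancing function has the same optimal value as a continuous ratio problem. That problem is non-convex, and the best global guarantee known for it in general is a factor $O(\log n)$. We show that it can be replaced, up to a factor $1+\varepsilon$, by quasi-polynomially many linear programs. This holds on every graph and for every balancing function of non-trivial Rademacher type, in particular for the uniformly convex and the uniformly smooth ones. For balancing functions equivalent to $\|Mf\|_p$, with an arbitrary matrix $M$ and $1<p\le 2$, the cost is $\exp(O(\log^{p/(p-1)}n))$. We prove that this exponent is optimal, unconditionally in the oracle model and under Gap-ETH for explicit matrices.

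## 1 Introduction

A balanced graph cut criterion divides the weight of a cut by a term which rewards balanced partitions. The main theorem of Hein and Setzer [11] says that nothing is lost if sets are replaced by functions, the cut by the total variation, and the balancing term by a suitable extension $S$. The identity has been carried over to constrained problems [5], hypergraphs [12] and measure spaces [23]. It does not say how to find a good function. The methods built on it, from RatioDCA [11, 14] to the recent dual-norm power method [15], compute nonlinear eigenvectors, with no bound on how far their value is from the optimum.

For a general convex $S$, the best global guarantee that we know is the factor $O(\log n)$ which follows from Räcke's tree decompositions [20]. The factor $O(\sqrt{\log n})$ is known for sparsest cut [2, 6], where $S$ is the total variation of a second graph.

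In this paper we strengthen the convex case of the theorem of [11]. We replace the infimum over all functions by a minimum over an explicit finite set, and we bound the loss by a Rademacher average of $S$. The smallest such set recovers the factor $O(\log n)$. Larger ones give a factor $1+\varepsilon$ in quasi-polynomial time whenever $S$ has type $p>1$. For balancing functions equivalent to $\|Mf\|_p$ with $1<p\le2$ we prove a matching lower bound along the whole trade-off, from constant factors to the factor $\Theta(\log^{1/p}n)$ attainable with polynomially many oracle calls. In the Euclidean case the cost of a $(1+\varepsilon)$-approximation is thus $n^{\Theta(\log n)}$.

## 2 Convex Balancing Functions, Thresholding and Rademacher Type

We first fix notation and collect the facts used later. Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, $m$ edges and weights $w_e>0$. We orient each edge $e=(i,j)$ arbitrarily and put
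$$\nabla_ef=f_i-f_j,\qquad R(f)=\sum_{e\in E}w_e|\nabla_ef|,$$
so that $R(\mathbf 1_A)=\mathrm{cut}(A,\overline A)$. For $p\in(1,2]$ we write $p'=p/(p-1)$. Implied constants may depend on $p$.

**Definition 2.1** *A **convex balancing function** is a seminorm $S\not\equiv0$ on $\mathbb R^V$ with $S(\mathbf 1)=0$. It induces the set function $\hat S(A)=S(\mathbf 1_A)$.*

This is the first condition of [11, Theorem 3.1]. We access $S$ through an oracle which, given $f$, returns $S(f)$ and some subgradient $u\in\partial S(f)$. Such a $u$ satisfies $\langle u,f\rangle=S(f)$ and $|\langle u,g\rangle|\le S(g)$ for all $g$. In statements about running time the weights are rational, and arithmetic on oracle answers has unit cost.

For a family $\mathcal C$ of non-empty proper subsets of $V$ let
$$\sigma(\mathcal C)=\max_{A\in\mathcal C}\frac{\hat S(A)}{\mathrm{cut}(A,\overline A)},$$
and let $\sigma^*$ be this maximum over all non-empty proper subsets. The optimal balanced cut has value $1/\sigma^*$. We denote by $\mathcal T(f)$ the family of non-empty proper threshold sets $\{i: f_i>a\}$, $a\in\mathbb R$.

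**Proposition 2.1 ([11])** *Every non-constant $f$ satisfies $S(f)\le\sigma(\mathcal T(f))\,R(f)$. Hence $\inf_fR(f)/S(f)=1/\sigma^*$.*

Our bounds depend on how much cancellation occurs in $S$. Below, $\theta_1,\theta_2,\dots$ are independent uniform signs.

**Definition 2.2** *For an integer $t\ge1$ let*
$$\rho_t(S)=\sup\Big\{\mathbb E\,S\Big(\frac1t\sum_{i=1}^t\theta_ig^i\Big)\ \Big|\ S(g^1),\dots,S(g^t)\le1\Big\}.$$
*We say that $S$ has **type $p$ with constant $T$** if $\mathbb E\,S(\sum_i\theta_ig^i)\le T(\sum_iS(g^i)^p)^{1/p}$ for all finite sequences $(g^i)$. We say that $S$ is **$D$-close to $\ell_p$** if some matrix $M$ satisfies $\|Mf\|_p\le S(f)\le D\|Mf\|_p$ for all $f$.*

One always has $\rho_t(S)\le1$, and type $p$ gives $\rho_t(S)\le Tt^{-1/p'}$. If $S$ is $D$-close to $\ell_p$ with $p\le2$, then it has type $p$ with constant $D$, because $\mathbb E|\sum_i\theta_ia_i|^p\le(\sum_ia_i^2)^{p/2}\le\sum_i|a_i|^p$. A uniformly convex or uniformly smooth norm has some type $p>1$, where $p$ and $T$ depend only on the modulus and not on the dimension. We refer to [13, Chapter 7] for the theory of type.

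## 3 Finite Relaxations of Balanced Graph Cuts

If $S$ is replaced by a linear function, the ratio in Proposition 2.1 is minimized by a linear program. The difficulty is to find a good point at which to linearize. We write the unknown optimizer as an average of known vectors, one for each edge and sign. Maurey's sampling argument [19] then shows that a few of these vectors already give a good point.

The edge vectors are electrical potentials. The lemma which bounds them is a tool, and we claim no novelty for it. It adapts the heat kernel and entropy argument by which Gurel-Gurevich, Nachmias and Sachdeva [10] sharpened the localization theorem of [21]. Throughout this section $\alpha$ denotes either of the numbers
$$\alpha=3\ln n\quad(\text{any }S),\qquad\qquad\alpha=D(3\ln n)^{1/p}\quad(S\text{ is $D$-close to }\ell_p,\ 1<p\le2).\tag{1}$$

**Lemma 3.1** *Given a positive rational probability vector $\pi$ on $E$, one can compute in polynomial time vectors $h_e\in\mathbb R^V$, $e\in E$, and a family $\mathcal C$ of $O(n^5)$ sets such that*
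$$f-\sum_{e\in E}w_e(\nabla_ef)\,h_e\ \text{ is constant for every }f\in\mathbb R^V,\tag{2}$$
*and $\sum_e\pi_eS(h_e)\le\alpha\,\sigma(\mathcal C)$.*

**Proof:** Let $c_e=w_e^2/\pi_e$ and $\mu_i=\frac12\sum_{e\ni i}\pi_e$, so that $\mu$ is a probability vector on $V$. Define the operator $L$ by $\langle Lf,g\rangle_\mu=\sum_ec_e\nabla_ef\,\nabla_eg$. It is self-adjoint and non-negative on $L_2(\mu)$, and its kernel consists of the constants. For $\omega=(s,z)\in(0,\infty)\times V$ put
$$\delta_z=\mathbf 1_{\{z\}}/\mu_z,\qquad K_s=(I+sL)^{-2},\qquad k_\omega=K_s\delta_z,\qquad a(\omega)=R(k_\omega)>0.$$
Let $\nu$ be the product of the measures $3\,ds$ and $\mu$. We shall use repeatedly that
$$3\int_0^\infty(1+s\lambda)^{-4}\,ds=1/\lambda\qquad(\lambda>0).\tag{3}$$

*The vectors.* For $e=(i,j)$ let $h_e=\frac{w_e}{\pi_e}L^{-1}(\delta_i-\delta_j)$, where the inverse is taken on functions of $\mu$-mean zero. Since $Lf=\sum_{e=(i,j)}c_e(\nabla_ef)(\delta_i-\delta_j)$, property (2) holds. Self-adjointness gives $\nabla_ek_{(s,z)}=(K_s(\delta_i-\delta_j))(z)$. Together with (3) this yields
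$$h_e=\frac{w_e}{\pi_e}\int(\nabla_ek_\omega)\,(k_\omega-\mathbf 1)\,d\nu(\omega).\tag{4}$$

*The family.* Fix $z$. Each difference $k_{(s,z)}(i)-k_{(s,z)}(j)$ is a polynomial in $s$ of degree at most $2n$, divided by $\det(I+sL)^2>0$. The non-zero polynomials among these have at most $n^3$ roots in total, and $\mathcal T(k_{(s,z)})$ is constant on each of the open intervals into which the roots divide $(0,\infty)$. By real root isolation we find a rational point in each interval in polynomial time. Let $\mathcal C$ collect the threshold sets at these points, for all $z$. By Proposition 2.1, the vector $\psi_\omega=(k_\omega-\mathbf 1)/a(\omega)$ satisfies
$$S(\psi_\omega)\le\sigma(\mathcal C)\quad\text{for almost every }\omega.\tag{5}$$

*An entropy bound.* We claim that the measure $d\tau=a^2d\nu$ has mass at most $3\ln n$. Fix $z$ and let $q^v=e^{-vL}\delta_z$. For $v>0$ this is a positive function of $\mu$-mean one. We use $w_e=\sqrt{c_e\pi_e}$, the inequality $(x-y)^2\le(x-y)(\ln x-\ln y)\frac{x+y}2$ and Cauchy–Schwarz to get
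$$R(q^v)^2\le\Big(\sum_ec_e\nabla_eq^v\,\nabla_e\ln q^v\Big)\Big(\sum_{e=(i,j)}\pi_e\frac{q^v_i+q^v_j}2\Big)=-\frac d{dv}\sum_i\mu_iq^v_i\ln q^v_i .$$
Here the second factor equals one. Thus $\int_0^\infty R(q^v)^2dv\le\ln(1/\mu_z)$. Now
$$k_{(s,z)}=\int_0^\infty \frac v{s^2}e^{-v/s}q^v\,dv,$$
and the weight $vs^{-2}e^{-v/s}$ integrates to one both in $v$ and in $s$. Jensen's inequality gives $\int_0^\infty a(s,z)^2ds\le\ln(1/\mu_z)$. The claim follows from $\sum_z\mu_z\ln(1/\mu_z)\le\ln n$.

*A contraction.* For $\psi\in L_1(\tau)$ define
$$(\Gamma\psi)(e)=\frac{w_e}{\pi_e}\int(\nabla_ek_\omega)\,a(\omega)\,\psi(\omega)\,d\nu(\omega).$$
As $\sum_ew_e|\nabla_ek_\omega|=a(\omega)$, the operator $\Gamma$ is a contraction from $L_1(\tau)$ to $L_1(\pi)$. By (4), applying $\Gamma$ to each coordinate of $\omega\mapsto\psi_\omega$ gives $e\mapsto h_e$. The same estimate with $S$ in place of the absolute value shows
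$$\sum_e\pi_eS(h_e)\le\int S(\psi_\omega)\,d\tau\le3\ln n\cdot\sigma(\mathcal C),$$
which is the first case of (1).

For the second case we show that $\Gamma$ is also a contraction from $L_2(\tau)$ to $L_2(\pi)$. Given $\beta\in\mathbb R^E$, choose $\chi\in\mathbb R^V$ with $\langle L\chi,f\rangle_\mu=\sum_ew_e\beta_e\nabla_ef$ for all $f$. This is possible because the right side vanishes on constants. Taking $f=\chi$ and applying Cauchy–Schwarz gives $\langle L\chi,\chi\rangle_\mu\le\|\beta\|^2_{L_2(\pi)}$. The adjoint of $\Gamma$ is $(\Gamma^*\beta)(\omega)=\langle L\chi,k_\omega\rangle_\mu/a(\omega)$, so by (3)
$$\|\Gamma^*\beta\|_{L_2(\tau)}^2=3\int_0^\infty\|K_sL\chi\|_{L_2(\mu)}^2\,ds=\langle L\chi,\chi\rangle_\mu\le\|\beta\|_{L_2(\pi)}^2 .$$
Both contraction bounds also hold for complex functions. By the Riesz–Thorin theorem $\Gamma$ is therefore a contraction from $L_p(\tau)$ to $L_p(\pi)$ for $1\le p\le2$. We apply this to each coordinate of $M\psi_\omega$, sum, and use (5):
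$$\sum_e\pi_e\|Mh_e\|_p^p\le\int\|M\psi_\omega\|_p^p\,d\tau\le3\ln n\cdot\sigma(\mathcal C)^p .$$
Jensen's inequality and $S\le D\|M\cdot\|_p$ finish the proof. □

Next we turn the average into a maximum. As in the construction of oblivious routings [20, 8], this is done with multiplicative weights.

**Lemma 3.2** *In polynomial time, and with $n^{O(1)}$ oracle calls, one can compute vectors $h_e$ satisfying (2) and a family $\mathcal C$ of $n^{O(1)}$ sets such that $S(h_e)\le9\alpha\,\sigma(\mathcal C)$ for every edge $e$.*

**Proof:** Start with $y_e=1$ and run $J=\lceil m\ln m\rceil+1$ rounds. In each round apply Lemma 3.1 to
$$\pi_e=\frac{y_e}{2\|y\|_1}+\frac1{2m}.$$
Call the resulting vectors $h_e^\pi$ and put $B=\sum_e\pi_eS(h^\pi_e)$. By (2) and $S\not\equiv0$ we have $B>0$. Let $x_e$ be $S(h_e^\pi)/(2mB)$, rounded up to a multiple of $1/m$, and replace $y_e$ by $(1+x_e)y_e$. The rounding keeps the bit length of $y$ polynomial. At the end let $h_e$ be the average of the $h_e^\pi$ over all rounds, and let $\mathcal C$ be the union of the families. Averaging preserves (2).

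In each round $0\le x_e\le1$, $B\le\alpha\sigma(\mathcal C)$ and $\sum_ex_ey_e\le\frac2m\|y\|_1$. So the final weights are at most $m\exp(2J/m)\le\exp(3J/m)$. Since $1+x\ge2^x$ on $[0,1]$, the average of $x_e$ over the rounds is at most $3/(m\ln2)$. Hence
$$S(h_e)\le2m\,\alpha\sigma(\mathcal C)\cdot\frac3{m\ln2}\le9\alpha\,\sigma(\mathcal C).\qquad\square$$

The following algorithm has a single parameter $t\ge1$. It does not need to know $p$, $T$, $D$ or $M$.

---

**Algorithm SparseStart** – Global minimization of $R/S$

1. Compute $(h_e)$ and $\mathcal C$ as in Lemma 3.2. Set $\mathcal F_t=\{\mathbf 1_A: A\in\mathcal C\}$.
2. For each of the $(2m)^t$ vectors $g=\frac1t(\pm h_{e_1}\pm\dots\pm h_{e_t})$, obtain $u\in\partial S(g)$ and solve the linear program
$$\max\{\langle u,f\rangle: R(f)\le1,\ \langle f,\mathbf 1\rangle=0\}.$$
Add its solution to $\mathcal F_t$ unless it is zero.
3. **Output** the best threshold set $A_t$ of any function in $\mathcal F_t$.

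---

**Theorem 3.1** *For every connected weighted graph, every convex balancing function $S$ and every integer $t\ge1$,*
$$\frac{\mathrm{cut}(A_t,\overline{A_t})}{\hat S(A_t)}\ \le\ \min_{f\in\mathcal F_t}\frac{R(f)}{S(f)}\ \le\ (1+\varepsilon_t)\min_{A\subset V}\frac{\mathrm{cut}(A,\overline A)}{\hat S(A)},$$
*where ratios with zero denominator count as $\infty$, and where one may take*

1. *$\varepsilon_t=54\,\rho_t(S)\ln n$ in all cases,*
2. *$\varepsilon_t=18D^2(3\ln n)^{1/p}\,t^{-1/p'}$ if $S$ is $D$-close to $\ell_p$ with $1<p\le2$.*

*After polynomial preprocessing, the algorithm solves $(2m)^t$ linear programs of polynomial size and makes at most $n$ oracle calls for each.*

**Proof:** The first inequality is Proposition 2.1, and the cost is clear from the description. Let $\sigma_t=\max_{f\in\mathcal F_t}S(f)/R(f)$. As $\sigma(\mathcal C)\le\sigma_t$, Lemma 3.2 gives $S(h_e)\le9\alpha\sigma_t$ for all $e$.

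Let $A^*$ be an optimal set and $f^*=\mathbf 1_{A^*}/\mathrm{cut}(A^*,\overline{A^*})$. Then $S(f^*)=\sigma^*$, and the numbers $w_e|\nabla_ef^*|$ sum to one. Draw an edge $e$ with these probabilities and put $\xi=\mathrm{sign}(\nabla_ef^*)\,h_e$. By (2), $\mathbb E\xi$ differs from $f^*$ by a constant. Let $g$ be the mean of $t$ independent copies $\xi^1,\dots,\xi^t$. Jensen's inequality gives $\mathbb E\,S(g)\ge\sigma^*$. With further independent copies $\tilde\xi^i$, it also gives
$$\mathbb E\,S(g-f^*)\le\mathbb E\,S\Big(\frac1t\sum_i\theta_i(\xi^i-\tilde\xi^i)\Big)\le2\,\mathbb E\,S\Big(\frac1t\sum_i\theta_i\xi^i\Big)\le18\alpha\,\rho_t(S)\,\sigma_t .$$

Every outcome of $g$ is examined in step 2. Let $u$ be the subgradient used there and $f$ the solution of the linear program. Since $\langle u,\mathbf 1\rangle=0$, and $f^*$ is feasible after subtracting a constant,
$$\sigma_t\ge S(f)\ge\langle u,f\rangle\ge\langle u,f^*\rangle=\langle u,g\rangle-\langle u,g-f^*\rangle\ge S(g)-S(g-f^*).$$
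Taking expectations yields $\sigma^*\le(1+18\alpha\rho_t(S))\,\sigma_t$. The two claims follow from the two values in (1), using $\rho_t(S)\le Dt^{-1/p'}$ for the second. □

Solving $\varepsilon_t\le\varepsilon$ for $t$ and using $2m\le n^2$ gives the following bounds. They hold for large $\varepsilon$ as well as small.

**Corollary 3.1** *For every $\varepsilon>0$, a balanced cut within a factor $1+\varepsilon$ of the optimum can be found deterministically. The number of linear programs and oracle calls is*

1. *$n^{O(1)}\exp\big(O\big((T/\varepsilon)^{p'}\ln^{p'+1}n\big)\big)$ if $S$ has type $p$ with constant $T$,*
2. *$n^{O(1)}\exp\big(O\big((D^2/\varepsilon)^{p'}\ln^{p'}n\big)\big)$ if $S$ is $D$-close to $\ell_p$ with $1<p\le2$.*

Enumerating sparse averages is an established technique for bilinear problems, see Barman [3]. Brandão and Harrow [4] combine it with Rademacher type to estimate operator norms. The technique needs a short list of vectors to average, whereas the unit ball of $R$ can have exponentially many extreme points. Lemma 3.2 supplies such a list. Its convex hull is larger than that ball, and the linear program in step 2 leads back to a feasible point.

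### 3.1 Examples of Balancing Functions

Table 1 lists some balancing functions covered by Corollary 3.1. It uses the standard fact that, for $q\ge2$, the space $\ell_q$ and the Schatten $q$-class have type 2 with constant $O(\sqrt q)$, see [13].

| Name | $S(f)$ | Cost for fixed $\varepsilon$ and $q$ |
|---|---|---|
| Euclidean | $\Vert Mf\Vert_2$ | $n^{O(\log n)}$ |
| $\ell_p$ with $1<p<2$ | $\Vert Mf\Vert_p$ | $n^{O(\log^{1/(p-1)}n)}$ |
| $\ell_q$ with $2<q<\infty$ | $\Vert Mf\Vert_q$ | $n^{O(\log^2n)}$ |
| Spectral norm, $k\times k$ | $\Vert\sum_if_iX_i\Vert_{\mathrm{op}}$ | $n^{O(\log(2k)\log^2n)}$ |

Table 1: The matrices are arbitrary, subject to $M\mathbf 1=0$ and $\sum_iX_i=0$.

The first three rows contain the normalized cuts of [11] with exponent greater than one. The corresponding Cheeger balancing functions are within a factor two of these, so the same bounds apply to them. A general $M$ lets the criterion use data attached to the vertices. If its columns are centered feature vectors, then $\|M\mathbf 1_A\|_2$ is $|A||\overline A|/n$ times the distance between the two cluster means.

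The theorem has two limits. For the Cheeger 1-cut and the normalized 1-cut the type constants grow polynomially in $n$, and we do not improve on [2]. The non-convex Lovász extensions, which form the second case of [11, Theorem 3.1], are not covered.

## 4 Lower Bounds for the Minimization of the Ratio

We now show that the second bound of Corollary 3.1 cannot be improved, even on unweighted series-parallel graphs. Both lower bounds come from one construction, in which the cuts of a graph on $n$ vertices encode a cube of dimension about $\ln^{p'}n$. Throughout, $p\in(1,2]$ is fixed and $\gamma=(1-2^{1-p})^{-1/p}$.

### 4.1 General Construction

We use the diamond graphs, familiar from metric embeddings [9]. Let $E_0$ consist of one oriented edge, labeled by the empty word. To obtain $E_j$, replace every $e=(v,v')\in E_{j-1}$ by two paths $v\to v_{e,a}\to v'$, $a\in\{0,1\}$, with new midpoints. The four new edges are the *children* of $e$. Both edges of path $a$ are labeled by the word of $e$ followed by $a$. The first edge of each path has sign $-1$ and the second has sign $+1$.

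For $d\ge1$ let $G_d$ be the graph with edge set $E_d$ and unit weights. It has at most $4^d$ vertices, and $\nabla_ef$ is defined for the edges of all levels $E_0,\dots,E_d$.

Fix $1\le\ell\le d$ and put $b=2^\ell$ and $r=(d-\ell+1)b$. We define $M:\mathbb R^V\to\mathbb R^r$ by
$$(Mf)_{j,x}=2^{d-j}\sum_{\substack{e\in E_j\\ \text{word of $e$ ends in }x}}\mathrm{sign}(e)\,\nabla_ef,\qquad\ell\le j\le d,\quad x\in\{0,1\}^\ell .$$

**Lemma 4.1** *For $\emptyset\ne A\ne V$ let $y(A)=M\mathbf 1_A/\mathrm{cut}(A,\overline A)$.*

1. *For every $\zeta\in\{\pm1\}^r$ there is a set $A_\zeta$ with $y(A_\zeta)=\zeta/b$.*
2. *Every $y(A)$ is a convex combination of vectors $y'+y''$ with $\|y'\|_p\le\gamma$ and $\|y''\|_\infty\le1/b$.*

**Proof:** Call an edge of any level *split* if exactly one of its ends lies in $A$. A split edge of level less than $d$ has exactly two split children, one on each path.

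For the first claim, put the tail of the edge of $E_0$ in $A_\zeta$ and its head outside, and proceed level by level. The midpoints of an unsplit edge go to the side of its ends. For a split edge, the side of a midpoint decides which edge of its path is split. At a level $j\ge\ell$, if the word of the path ends in $x$, we split the edge of sign $\zeta_{j,x}$. At levels $j<\ell$ we choose arbitrarily. Then every word of length $j$ belongs to exactly one split edge, and $\nabla_e\mathbf 1_{A_\zeta}=1$ on all split edges. So the cut has value $2^d$, and $(M\mathbf 1_{A_\zeta})_{j,x}=2^{d-j}2^{j-\ell}\zeta_{j,x}$.

For the second claim, note that the split edges of $A$ form disjoint complete binary trees, rooted at the split edges without a split parent. Their leaves are exactly the cut edges of $G_d$. A tree with root in $E_k$ has $2^{d-k}$ leaves. Let $y$ be the contribution of its edges to $M\mathbf 1_A$, divided by $2^{d-k}$. Then $y(A)$ is a convex combination of these vectors $y$.

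At level $k+i$ the tree has $2^i$ edges, and their words are all the extensions of the word of the root by $i$ letters. If $k+i\ge\ell$, the last $\ell$ letters of these words take $2^{\min(i,\ell)}$ values, each equally often. Each edge contributes $\pm2^{-i}$ to one entry of $y$. So at this level $y$ has at most $2^{\min(i,\ell)}$ non-zero entries, each of absolute value at most $2^{-\min(i,\ell)}$. Let $y'$ consist of the levels with $i<\ell$ and $y''$ of the others. Then $\|y''\|_\infty\le1/b$ and $\|y'\|_p^p\le\sum_{i\ge0}2^{i(1-p)}=\gamma^p$. □

### 4.2 Balancing Functions Given by an Oracle

We hide one vertex of the cube in the balancing function. Planting a random object which queries are unlikely to detect is a standard method for oracle lower bounds, see for instance [22].

**Theorem 4.1** *There is $c=c(p)>0$ such that for all large $n$ there is an unweighted series-parallel graph with at most $n$ vertices and the following property. Let $C\ge1$. Suppose that for every $S$ which is $2$-close to $\ell_p$, a randomized algorithm makes at most $Q$ oracle calls and, with probability at least $1/2$, returns a cut within a factor $C$ of the optimum. Then*
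$$Q+1\ge\tfrac18\exp\big(c\,(\ln n/C)^{p'}\big).$$

**Proof:** Take $d=\lfloor\log_4n\rfloor$, and let $b=2^\ell$ satisfy $d^{1/(p-1)}\le b<2d^{1/(p-1)}$. For large $n$ we have $1\le\ell\le d/2$, so $db/2\le r\le db$. It follows that
$$r\ge d^{p'}/2,\qquad 1/2\le r^{1/p}/b\le1 .$$
Let $\kappa=\gamma+1$ and $\Lambda=4C\kappa$. For $\zeta\in\{\pm1\}^r$ define
$$S_0(f)=\|Mf\|_p,\qquad S_\zeta(f)=\max\big\{\|Mf\|_p,\ \Lambda r^{-1/p'}|\langle\zeta,Mf\rangle|\big\}.$$
Appending one row to $M$ and rescaling shows that $S_\zeta$ is $2$-close to $\ell_p$. By Lemma 4.1,
$$\hat S_0(A)\le\kappa\,\mathrm{cut}(A,\overline A)\ \text{ for all }A,\qquad\frac{\hat S_\zeta(A_\zeta)}{\mathrm{cut}(A_\zeta,\overline{A_\zeta})}\ge\frac{\Lambda r^{1/p}}b\ge2C\kappa .\tag{6}$$

Let $s=\lfloor r/(2\Lambda)^{p'}\rfloor$ and let $\zeta$ be uniformly random. We claim that for each fixed $f$,
$$\Pr[S_\zeta(f)\ne S_0(f)]\le2e^{-s/2}.\tag{7}$$
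We may assume that $s\ge1$ and that $y=Mf$ has $\|y\|_p=1$. As in [17], we treat the large and the small entries of $y$ separately. By Hölder's inequality, the $s$ entries of largest absolute value contribute at most $s^{1/p'}$ to $|\langle\zeta,y\rangle|$. The other entries are at most $s^{-1/p}$ in absolute value, so their squares sum to at most $s^{1-2/p}$. By Hoeffding's inequality, they contribute more than $s^{1/p'}$ with probability at most $2e^{-s/2}$. As $2s^{1/p'}\le r^{1/p'}/\Lambda$, this proves (7).

Since $S_\zeta\ge S_0$, a subgradient of $S_0$ is a subgradient of $S_\zeta$ wherever the two functions agree. At such points we let the two oracles give the same answer. Fix the coins of the algorithm and run it on $S_0$. This produces at most $Q$ queries and an output $A$. If $S_\zeta$ and $S_0$ agree on all the queries and on $\mathbf 1_A$, then the run on $S_\zeta$ also returns $A$, and by (6) it misses the factor $C$. Averaging over $\zeta$ and the coins gives $2(Q+1)e^{-s/2}\ge1/2$. The theorem follows from $s\ge r/(8C\kappa)^{p'}-1$ and $r\ge d^{p'}/2$. □

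For the same class and $C\ge2$, Corollary 3.1 uses $n^{O(1)}\exp(O((\ln n/C)^{p'}))$ calls. The two bounds therefore agree up to the constant in the exponent and a polynomial factor. Every fixed factor $C>1$ costs $\exp(\Theta(\ln^{p'}n))$ calls, and the best factor attainable with polynomially many calls is $\Theta(\ln^{1/p}n)$. Since $p'\to\infty$ as $p\to1$, no quasi-polynomial bound holds for all convex balancing functions. For the larger class of all functions of type $p$, our upper and lower bounds differ by one factor $\ln n$ in the exponent, and we leave this gap open.

### 4.3 Balancing Functions Given by a Matrix

Theorem 4.1 does not apply when the matrix is part of the input. For this case we use the Gap Exponential Time Hypothesis (Gap-ETH) [7, 16]. Through the linear-size reductions of [18] it implies the following statement, which is all that we assume.

**(H)** *There are constants $\Delta$ and $\delta>0$ such that no algorithm with running time $2^{o(N)}$ approximates, within a factor $1+\delta$, the value of the maximum cut in multigraphs with $N$ vertices and maximum degree at most $\Delta$.*

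As in birthday repetition [1], we obtain a quasi-polynomial lower bound from a reduction of subexponential size.

**Theorem 4.2** *Assume (H) and fix a rational $p\in(1,2]$. There is $\varepsilon>0$ such that no algorithm with running time $\exp(o(\ln^{p'}n))$ finds a cut within a factor $1+\varepsilon$ of the optimum for all balancing functions $S(f)=\|M'f\|_p$. This holds even for unweighted series-parallel graphs and explicit integer matrices $M'$ of size polynomial in $n$.*

**Proof:** Choose $\varepsilon>0$ with $(1+\varepsilon)^4<1+\delta$ and put $\eta=\varepsilon/(4\Delta\gamma)$. Let $H$ be an instance of (H) with $N$ vertices, where $N$ is large and no vertex is isolated. Its maximum cut $\mathrm{MC}$ is at least $N/4$. Choose $b=2^\ell$ with $\eta N^{1/p}/2<b\le\eta N^{1/p}$, and let $d=\ell+\lceil N/b\rceil$. Then $r\ge N$ and $d=O(N^{1/p'})$.

Identify the vertices of $H$ with $N$ of the $r$ coordinates. Let $B$ be the signed edge-vertex incidence matrix of $H$, with zero columns for the unused coordinates. We take the graph $G_d$ and the matrix $M'=BM$. The degree bound gives $\|By\|_p\le2\Delta\|y\|_p$. By convexity,
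$$\max_{\|y\|_\infty\le1}\|By\|_p=\max_{\zeta\in\{\pm1\}^r}\|B\zeta\|_p=2\,\mathrm{MC}^{1/p}.$$
Put $X=2\,\mathrm{MC}^{1/p}/b$ and note that $X\ge1/(2\eta)$. The two parts of Lemma 4.1 yield
$$X\le\sigma^*\le X+2\Delta\gamma\le(1+\varepsilon)X .$$
A cut within a factor $1+\varepsilon$ of the optimum therefore determines $\mathrm{MC}$ within a factor $(1+\varepsilon)^{2p}<1+\delta$. The instance has $\ln n=O(N^{1/p'})$ and is built in time $2^{o(N)}$. An algorithm with running time $\exp(o(\ln^{p'}n))$ would thus contradict (H). □

Under (H), general Euclidean balancing functions therefore admit no polynomial-time approximation scheme. For small fixed $\varepsilon$, the cost $n^{O(\log n)}$ of SparseStart is optimal up to the constant in the exponent.
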